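# Weak Signal Inference under Arbitrary Designs: Nominal Conditional Coverage and the Exact Minimax Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Qu proposed a two-step confidence interval for variables that are kept by the adaptive Lasso or recovered as weak signals at a false-positive rate $\tau$. For orthogonal designs, known variance and fixed tuning, they showed that its conditional coverage exceeds that of the asymptotic interval for weak signals and trails it by less than $\alpha/2$ elsewhere. Its coverage at zero, however, is only $1-\alpha/\tau$. We give a closed-form interval whose finite sample conditional coverage is at least $1-\alpha$ for every parameter, every full-rank design and every first-step selector, including selectors with data-driven tuning. Its length is $z_{\alpha\tau/2}+z_{\alpha-\alpha\tau/2}$ standard errors. For all $\tau$ and all $\alpha\le 0.317$, we prove that no confidence set with this guarantee has a smaller maximal length. At an arbitrarily small cost in maximal length, sufficiently strong signals can be given the ordinary least-squares interval. The coverage result extends to unknown variance in finite samples, and to asymptotically normal estimators.

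## 1. Introduction

Penalized methods such as the adaptive Lasso [19] select variables and estimate coefficients in one step. Their oracle theory concerns large coefficients. A coefficient of a few standard errors is often set to zero, and when it is kept, the asymptotic confidence interval can undercover badly.

Shi and Qu [15] add a second step, which recovers each variable whose least-squares statistic is significant at a mild level $\tau$. They report a least-squares interval for weak signals and the asymptotic interval for strong ones. Their Theorems 1 and 2 compare the conditional coverage of this procedure with that of the asymptotic interval. The comparison requires an orthogonal design, a known variance and a nonrandom tuning parameter, and it does not deliver the nominal level. They leave non-orthogonal designs open. Zhang et al. [18] extend the method to correlated covariates and likelihood models, using asymptotic theory for the intervals.

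Exact conditional coverage is available when the selection event can be described. The closest work is that of Weinstein, Fithian and Benjamini [16], who condition on an estimator exceeding a fixed threshold in absolute value; see also [5, 7]. Andrews and Kasy [1] allow a known or estimated selection probability. The Lasso with fixed tuning is treated in [10, 11]. Intervals of this kind can have infinite expected length [8], while randomized selection gives bounded length [9]. Each of these constructions is tied to a specified selection mechanism. The intervals of Berk et al. [4] allow any selector, but their guarantee is unconditional.

In this paper we use the recovery step to dispense with any description of the first step, and we determine exactly what this costs in length. Since every variable is selected with probability at least $\tau$, the least-squares interval of level $1-\alpha\tau$ is conditionally valid. This elementary adjustment resembles that of Benjamini and Yekutieli [3] and has length $2z_{\alpha\tau/2}$ standard errors. We show that the smallest possible maximal length is

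$$z_{\alpha\tau/2}+z_{\alpha-\alpha\tau/2},$$

and that an explicit interval attains it. For $\alpha=0.05$ and $\tau=0.2$, the values in the simulations of [15], the conditional coverage at zero rises from $0.75$ to $0.95$. The interval is 9% longer than the least-squares interval, against 31% for the elementary adjustment.

Section 2 reviews the result of Shi and Qu. Section 3 describes the selection rules we allow. Section 4 gives the intervals and their theory, and Section 5 evaluates the constants. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Penalized least squares and the existing two-step interval

Consider the model

$$y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $X$ is a fixed $n\times p$ matrix of rank $p$. The variance is known until Section 4.3. Let $\hat\theta$ be the least-squares estimator. Fix a coordinate $j$ and put

$$v^2=\{(X^TX)^{-1}\}_{jj},\qquad s=\sigma v,\qquad Z=\hat\theta_j/s,\qquad \mu=\theta_j/s,\qquad T=Z-\mu .$$

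Then $T\sim N(0,1)$. Write $z_b=\Phi^{-1}(1-b)$. Throughout, $0<\alpha<1/2$, $0<\tau<1$, $z=z_{\alpha/2}$ and $c=z_{\tau/2}$.

The adaptive Lasso minimizes $\|y-Xb\|^2/(2n)+\lambda\sum_i|b_i|/|\hat\theta_i|$. If $X^TX=nI_p$, it keeps variable $j$ exactly when $|Z|>L$, where $L=\sqrt{n\lambda}/\sigma$. The coverage rate of the asymptotic interval studied in [15] is

$$CR_1=P\big(|T|\le zr\ \big|\ |Z|>L\big),\qquad r=\frac{\mu^2}{\mu^2+L^2}. \tag{2.1}$$

The two-step interval analyzed there is centered at $\hat\theta_j$. Its half-width is $zs$ if $c<|Z|\le L+z$, and $zrs$ if $|Z|>L+z$. Let $CR$ be its coverage given $|Z|>c$, let $\Delta=CR-CR_1$, and let $\mu_1\in(0,L)$ solve $\mu+zr=L$.

Theorems 1 and 2 of [15] assume $L\ge z$ and

$$\alpha\le\tau<2\Phi(-z/2)-\alpha . \tag{2.2}$$

They give three bounds:

- $\Delta\ge1-\alpha/\tau$ for $\mu$ in $[0,\mu_1]$, or in an initial part of that range;
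- positive lower bounds, none larger than $2\Phi(-z/2)-\alpha$, on the rest of $[0,L]$;
- $\Delta>-\alpha/2$ for $\mu\ge L$.

Their proofs also show that $CR=1-\alpha/\tau$ at zero and that $\Delta<0$ for large $\mu$. Nominal coverage, or a gain at every $\mu$, therefore requires a different interval.

Correlation is a further obstacle. Take $p=2$ with standardized columns of fixed correlation $0<|\rho|<1$. Let $\lambda\to0$, $n\lambda\to\infty$ and $\theta=(1,\sqrt\lambda/2)^T$. With probability tending to one,

$$\hat\theta_1+\rho\hat\theta_2>\lambda/|\hat\theta_1|,\qquad \big|(1-\rho^2)\hat\theta_2+\rho\lambda/|\hat\theta_1|\big|<\lambda/|\hat\theta_2| .$$

By the optimality conditions, only the first variable is then kept, and it is classified as strong. Its bias-corrected interval is centered at $\hat\theta_1+\rho\hat\theta_2$ and has half-width at most $z\sigma/\sqrt n$. The error of the center is $\rho\sqrt\lambda/2+o_P(\sqrt\lambda)$, so the coverage tends to zero. This is an instance of the known nonuniformity of inference based on sparse estimators [12].

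## 3. Weak signal identification under a general design

The recovery step selects variable $j$ on the event

$$D=\{|Z|>c\}.$$

Its probability equals $\tau$ at $\mu=0$ and increases with $|\mu|$. The final model consists of the recovered variables and those kept in the first step. Hence the event $S$ that $j$ is reported satisfies $S\supseteq D$.

In the orthogonal setting of [15], $S=D$. With correlated columns and a tuning parameter chosen by BIC or cross-validation, $S$ may depend on the whole sample in a complicated way. We assume only that it contains $D$. Events and confidence sets may also depend on auxiliary randomization.

**Definition.** A confidence set $C$ for $\theta_j$ is *valid* if $P_\theta(\theta_j\in C\mid S)\ge1-\alpha$ for every $\theta\in\mathbb R^p$ and every event $S\supseteq D$.

Taking $S$ to be the whole sample space shows that a valid set also has ordinary coverage at least $1-\alpha$. The following lemma identifies the least favorable selection.

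**Lemma 1.** *For an event $A$, define*

$$\Gamma(A)=\alpha P(A\cap D)-(1-\alpha)P(A^c)=P(A)-\alpha P(A\cap D^c)-(1-\alpha).$$

*For every $S\supseteq D$,*

$$P(S)\{P(A\mid S)-(1-\alpha)\}\ge\Gamma(A),$$

*with equality for $S=D\cup A^c$. Moreover, $\Gamma(A)\ge0$ if either*

$$\text{(i) }P(A^c)\le\alpha P(D)\qquad\text{or}\qquad\text{(ii) }P(A\cap D)\ge1-\alpha .$$

## 4. Weak signal inference

### 4.1. The inference method

Define

$$k=z_{\alpha\tau/2},\qquad h=z_{\alpha-\alpha\tau/2}.$$

Thus $\Phi(-k)=\alpha\Phi(-c)$ and $\Phi(-h)=\alpha\Phi(c)$. Also $0<h<z<k$ and $c<k$. Our interval is

$$CI=s\Big[\delta(Z)-\frac{k+h}2,\ \delta(Z)+\frac{k+h}2\Big],\qquad \delta(x)=x-\frac{k-h}{2}\max\Big\{-1,\min\Big(1,\frac xc\Big)\Big\}. \tag{4.1}$$

For $Z>c$ it equals $[\hat\theta_j-ks,\ \hat\theta_j+hs]$, and for $Z<-c$ it is the mirror image. The longer arm points toward zero. Unequal arms are a familiar response to selection bias; see [2, 16].

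We also define versions that return to least squares for strong signals. Fix an integer $N\ge1$. For $i=0,1,2,\dots$, put

$$h_i=h+(z-h)\min(i/N,1),$$

and define $k_i$ by $\Phi(-k_i)+\Phi(-h_i)=\alpha$. Let $CI_N=CI$ when $|Z|\le c$, and let

$$CI_N=[\hat\theta_j-k_is,\ \hat\theta_j+h_{i+1}s]\quad\text{when}\quad c+i(k+z)<Z\le c+(i+1)(k+z). \tag{4.2}$$

For $Z<-c$ use the mirror image.

The case $N=1$ is a two-step rule. A positive weak signal receives $[\hat\theta_j-ks,\ \hat\theta_j+zs]$. A strong signal, now meaning $|Z|>c+k+z$, receives $\hat\theta_j\pm zs$.

### 4.2. Finite sample theory

**Theorem 1.** *Let $X$ be any design of rank $p$.*

*(a) The interval $CI$ is valid and has length $(k+h)s$.*

*(b) For every $N\ge1$, the interval $CI_N$ is valid and has length at most $\{k+h+(z-h)/N\}s$. It equals $\hat\theta_j\pm zs$ whenever $|Z|>c+N(k+z)$.*

There is no condition on the penalty, its tuning, the correlations or the other coefficients, and (2.2) is not needed. Summing over $j$ shows that the expected number of reported intervals that miss is at most $\alpha$ times the expected number reported.

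The next theorem shows that the length cannot be reduced. It applies to all confidence sets, including those that use the other coordinates of $\hat\theta$.

**Theorem 2.** *Let $X$ be any design of rank $p$, and let $C$ be a possibly randomized confidence set for $\theta_j$.*

*(a) Suppose $z\ge1$. If $C$ is valid and $\operatorname{diam}C\le\ell_0s$ almost surely, then*

$$\ell_0\ge z_{\alpha\tau/2}+z_{\alpha-\alpha\tau/2}.$$

*(b) Suppose $\tau\ge2\alpha$. Assume only that $P_\theta(\theta_j\in C\mid D)\ge1-\alpha$ for all $\theta$, and that $\operatorname{diam}C\le\ell_0s$ almost surely on $D$. Then*

$$\ell_0\ge z_{\alpha\tau/2}+z_{(\alpha-\alpha\tau/2)/(1-\alpha)}.$$

The condition $z\ge1$ holds for $\alpha\le0.317$ and is implied by (2.2). Thus $CI$ is exactly minimax for all values of $\alpha$ and $\tau$ allowed in [15].

The proof of (a) uses only two selection rules. One reports every variable. The other reports a variable if it is recovered or if its confidence set excludes zero. Part (b) shows that, for $\tau\ge2\alpha$ and small $\alpha$, little could be gained even from knowing that $S=D$.

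We now return to the comparison in [15]. Let $\Delta^*=P(\theta_j\in C\mid D)-CR_1$, where $C$ is $CI$ or any $CI_N$.

**Corollary 1.** *Suppose $X^TX=nI_p$ and $L\ge z$. For every $\tau\in(0,1)$:*

*(a) if $|\mu|\le\mu_1$, then $\Delta^*\ge1-\alpha$;*

*(b) if $|\mu|\le L$, then $\Delta^*\ge2\Phi(-z/2)-\alpha>0$;*

*(c) if $|\mu|\ge L$ and $\alpha\le0.1$, then $\Delta^*>0$.*

*In addition, under (2.2), the choice $C=CI_1$ gives $\Delta^*\ge\Delta$ for every $\mu$.*

Hence $CI_1$ inherits every lower bound in Theorems 1 and 2 of [15]. The bound $1-\alpha/\tau$ becomes $1-\alpha$, and at the usual levels the possible loss of $\alpha/2$ becomes a strict gain. Parts (a)–(c) use only nominal coverage given $D$, so our proof of them also applies to the intervals of [16].

### 4.3. Estimated variance and other estimators

Let $m=n-p\ge1$, $\hat\sigma^2=\|y-X\hat\theta\|^2/m$ and $\hat s=\hat\sigma v$.

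**Theorem 3.** *Redefine $c$, $k$ and $h$ as the upper $\tau/2$, $\alpha\tau/2$ and $\alpha-\alpha\tau/2$ quantiles of the $t_m$ distribution. Put $Z=\hat\theta_j/\hat s$ and $D=\{|Z|>c\}$. Let*

$$C=\begin{cases}[\hat\theta_j-k\hat s,\ \hat\theta_j+h\hat s],&Z>c,\\ [\hat\theta_j-k\hat s,\ \hat\theta_j+k\hat s],&|Z|\le c,\\ [\hat\theta_j-h\hat s,\ \hat\theta_j+k\hat s],&Z<-c.\end{cases}$$

*If $m\ge c(c+2h)$, then $P_{\theta,\sigma}(\theta_j\in C\mid S)\ge1-\alpha$ for all $\theta$, all $\sigma>0$ and all $S\supseteq D$.*

The wider middle case occurs only when the first step keeps a variable that is not significant even at level $\tau$.

The last theorem concerns any sequence of statistical models with parameter sets $\Theta_n$.

**Theorem 4.** *Let $\hat\theta_j$ be an estimator with estimated standard error $\hat s>0$. Suppose that along every sequence of parameters in $\Theta_n$ there are constants $s_n>0$ such that*

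$$(\hat\theta_j-\theta_j)/s_n\Rightarrow N(0,1),\qquad \hat s/s_n\to1\ \text{ in probability}.$$

*Form $D$ and $CI$ with normal quantiles and with $\hat s$ in place of $s$. Then, for fixed $\alpha$ and $\tau$,*

$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_n}\ \inf_{S\supseteq D}P_\theta(\theta_j\in CI\mid S)\ge1-\alpha .$$

This applies to maximum likelihood estimators as in [18], and to the de-biased Lasso with $p>n$ [14], whenever the two limits hold uniformly.

## 5. Finite sample performance

Lengths in units of $s$ do not depend on the design, so they can be evaluated without simulation. For $\alpha=0.05$ and $\tau=0.2$ we have $c=1.282$, $k=2.576$ and $h=1.695$.

| Interval | Maximal length$/s$ | Conditional coverage |
|---|---|---|
| Least squares, or two-step [15] | 3.92 | $0.75$ at zero (orthogonal design) |
| Equal-tailed truncated normal [5, 7] | at least 4.52 | $0.95$ for $S=D$ |
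| $\hat\theta_j\pm ks$ | 5.15 | at least $0.95$ for all $S\supseteq D$ |
| $CI_1$ | 4.54 | at least $0.95$ for all $S\supseteq D$ |
| $CI_2$ | 4.40 | at least $0.95$ for all $S\supseteq D$ |
| $CI$ | **4.27** | at least $0.95$ for all $S\supseteq D$ |

The second row evaluates the truncated normal interval at $Z=k$. That interval is shorter than ours when $Z$ is just above $c$, so the comparison concerns maximal length only.

Theorem 2(b) gives the lower bound $4.246$ for any interval designed for $S=D$ alone, against $k+h=4.271$. The condition of Theorem 3 holds for $n-p\ge8$.

## 6. Summary and discussion

A weak signal recovery step permits nominal conditional coverage after any first-step selector and under any full-rank design. The smallest maximal length compatible with this guarantee is $z_{\alpha\tau/2}+z_{\alpha-\alpha\tau/2}$ standard errors. The formula also quantifies the choice of $\tau$: admitting more noise variables shortens the intervals.

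The results have several limits. We condition on the selection of one variable, as in [15], and not on the entire selected model. Exact optimality concerns known variance and validity over all $S\supseteq D$. A set tailored to one known selector may be shorter, and we bound this gain only for $S=D$. We do not determine the minimax expected length, or the minimax length with unknown variance.

## Appendix A. Notation and proofs

### A.1. Preliminary facts

The normal hazard $H(u)=\phi(u)/\Phi(-u)$ is strictly increasing on $\mathbb R$, and $u<H(u)<u+1/u$ for $u>0$. Taking logarithmic derivatives gives two consequences.

- **(F1)** For $b>0$, the ratio $\Phi(u-b)/\Phi(u)$ is strictly increasing in $u$.
- **(F2)** For $0<b<1$, the ratio $\Phi(-bu)/\Phi(-u)$ is increasing in $u>0$.

Since $-h<c$, (F1) gives $\Phi(-h-2c)<\Phi(-h)\Phi(-c)/\Phi(c)=\Phi(-k)$. Therefore

$$k-h<2c. \tag{A.1}$$

Condition (2.2) implies $\Phi(-z/2)>2\Phi(-z)$. This inequality fails at $z=1$, so by (F2) it forces $z>1$.

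We also use Ehrhard's inequality [6]. If $\gamma_2$ is the standard Gaussian measure on $\mathbb R^2$, $K$ and $K'$ are closed convex sets of positive measure, and $0<t<1$, then

$$\Phi^{-1}\{\gamma_2(tK+(1-t)K')\}\ge t\,\Phi^{-1}\{\gamma_2(K)\}+(1-t)\,\Phi^{-1}\{\gamma_2(K')\}.$$

### A.2. Proof of Lemma 1

The left side of the claimed inequality equals $\alpha P(A\cap S)-(1-\alpha)P(A^c\cap S)$. We have $A\cap S\supseteq A\cap D$ and $A^c\cap S\subseteq A^c$, with equality in both for $S=D\cup A^c$.

Condition (i) suffices because $\Gamma(A)=\alpha P(D\cup A^c)-P(A^c)$. Under (ii), $P(A^c)\le\alpha$, so $\Gamma(A)\ge\alpha(1-\alpha)-(1-\alpha)\alpha=0$. ∎

### A.3. Proof of Theorem 1

*(a)* By (A.1), $\delta$ is strictly increasing. The upper endpoint $\delta(x)+(k+h)/2$ equals $x+k$ for $x\le-c$, equals $x+h$ for $x\ge c$, and is affine in between. Its inverse is $\mu\mapsto\mu-g(\mu)$, where $g$ is continuous and

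$$g=k\ \text{ on }(-\infty,k-c],\qquad g\text{ is affine on }[k-c,c+h],\qquad g=h\ \text{ on }[c+h,\infty).$$

Since $\delta$ is odd, the coverage event is

$$A=\{-g(\mu)\le T\le g(-\mu)\}. \tag{A.2}$$

By symmetry assume $\mu\ge0$, so that $g(-\mu)=k$. By Lemma 1 it suffices to show $\Gamma(A)\ge0$.

*Case 1: $0\le\mu\le k-c$.* Here $P(A^c)=\alpha\tau\le\alpha P(D)$, which is (i).

*Case 2: $\mu\ge c+h$.* Here $P(A)=1-\alpha$, and $Z\ge c$ on $A$. So (ii) holds.

*Case 3: $k-c\le\mu\le c+h$.* Now $\mu-g(\mu)\in[-c,c]$, so $A\cap D=\{c-\mu<T\le k\}$. Using $\Phi(-k)=\alpha\Phi(-c)$,

$$\begin{aligned}\Gamma(A)&=\alpha\{\Phi(\mu-c)-\Phi(-k)\}-(1-\alpha)\{\Phi(-g(\mu))+\Phi(-k)\}\\&=\alpha\{\Phi(\mu-c)-\Phi(-c)\}-(1-\alpha)\Phi(-g(\mu)).\end{aligned}$$

Put $\kappa=\alpha/(1-\alpha)\in(0,1)$. Then $\Gamma(A)\ge0$ if and only if $\psi(\mu)+g(\mu)\ge0$, where

$$\psi(\mu)=\Phi^{-1}\big[\kappa\{\Phi(\mu-c)-\Phi(-c)\}\big]=\Phi^{-1}\{\gamma_2(K_\mu)\},\qquad K_\mu=(-\infty,\Phi^{-1}(\kappa)]\times[-c,\mu-c].$$

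For $\mu,\mu'>0$ we have $tK_\mu+(1-t)K_{\mu'}=K_{t\mu+(1-t)\mu'}$. Ehrhard's inequality shows that $\psi$ is concave. Thus $\psi+g$ is concave on $[k-c,c+h]$. It is nonnegative at both endpoints by Cases 1 and 2, so it is nonnegative throughout.

*(b)* The sequence $h_i$ is nondecreasing, and $k_i$ is nonincreasing. We have $(h_0,k_0)=(h,k)$, and $h_i=k_i=z$ for $i\ge N$. The last fact proves the assertion about large $|Z|$.

The function $b\mapsto z_b+z_{\alpha-b}$ is convex on $(0,\alpha)$ and symmetric about $\alpha/2$. It is therefore nonincreasing on $(0,\alpha/2]$, which gives $k_i+h_i\le k+h$. Since $h_{i+1}\le h_i+(z-h)/N$, the length bound follows.

For validity, assume $\mu\ge0$. If $\mu<c+z$, then $|Z|\le c+z+k$ on the event (A.2). In that range $CI_N\supseteq CI$, so part (a) applies.

If $\mu\ge c+z$, the window $(\mu-z,\mu+k]$ lies in $(c,\infty)$. It meets at most two consecutive blocks in (4.2). Let $i$ be the largest index of a block that it meets. Throughout the window, the left arm of $CI_N$ is at least $k_is$ and the right arm is at least $h_is$. Hence $\{-h_i<T\le k_i\}$ implies both coverage and $D$. This event has probability $1-\alpha$, so (ii) holds. ∎

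### A.4. Proof of Theorem 2

We use a prior on a lattice whose spacing exceeds the diameter of $C$. Reducing a fixed-size confidence problem to a discrete decision problem is classical; see Zeytinoglu and Mintz [17], and Stark [13] for related bounded-mean problems. Here the prior weights are geometric.

Take any $\ell$ with $\max(\ell_0,k)<\ell<2k$. For $i\in\mathbb Z$, let $P_i$ be the law of the data under

$$\theta^{(i)}=i\ell s\,(X^TX)^{-1}e_j/v^2 .$$

Then $\theta^{(i)}_j=i\ell s$ and $dP_i/dP_0=\exp(i\ell Z-i^2\ell^2/2)$. Define

$$w_i=\exp\{-|i|\ell(k-\ell/2)\},\qquad f_i=w_i\,\frac{dP_i}{dP_0},\qquad A_i=\{i\ell s\in C\}.$$

The weights are summable because $\ell<2k$, and $f_0=1$. For $i\ge1$,

$$\frac{f_{\pm i}}{f_{\pm(i-1)}}=\exp\big[\ell\{\pm Z-k-(i-1)\ell\}\big]. \tag{A.3}$$

Consequently $f_i$ is the largest of these functions on $B_i$, where

$$B_0=\{|Z|\le k\},\qquad B_{\pm i}=\{k+(i-1)\ell<\pm Z\le k+i\ell\}\quad(i\ge1).$$

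These events partition the sample space. For $i\ne0$, we have $B_i\subseteq D$ and $P_i(B_i)=\Phi(k)-\Phi(k-\ell)$.

*(a)* Suppose $\ell_0<k+h$, and choose $\ell$ as above with $\ell<k+h$. The events $A_i$ are almost surely disjoint. Put $\tilde f_0=1-\alpha\mathbf 1_{D^c}$, and $\tilde f_i=f_i$ for $i\ne0$.

We first check that $\tilde f_0$ is still the largest on $D^c$. Since $k>z\ge1$,

$$\log(1/\alpha)=\int_c^kH(u)\,du\le(k-c)(k+1/k)\le2k(k-c).$$

On $D^c$, (A.3) therefore gives, for $i\neq0$,

$$f_i\le e^{-\ell(k-c)}\le\sqrt\alpha\le1-\alpha .$$

The last step holds because $\alpha\le2\Phi(-1)<0.32$. Thus $\tilde f_i$ is the largest on $B_i$ for every $i$, and

$$\sum_iE_0(\tilde f_i\mathbf 1_{A_i})\le E_0\big(\max_i\tilde f_i\big)=\sum_iE_0(\tilde f_i\mathbf 1_{B_i}). \tag{A.4}$$

On the left, the term $i=0$ equals $P_0(A_0)-\alpha P_0(A_0\cap D^c)$. It is at least $1-\alpha$, by validity for $S=D\cup A_0^c$ and Lemma 1. Every other term is at least $(1-\alpha)w_i$, by ordinary coverage.

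On the right, the term $i=0$ equals $1-\alpha\tau-\alpha(1-\tau)=1-\alpha$. Hence (A.4) yields

$$\Phi(k)-\Phi(k-\ell)\ge1-\alpha=\Phi(k)-\Phi(-h).$$

So $\ell\ge k+h$, a contradiction.

*(b)* Put $a=\alpha-\alpha\tau/2$ and $h'=z_{a/(1-\alpha)}$. The condition $\tau\ge2\alpha$ is equivalent to $a/(1-\alpha)\le\tau/2$, so $c\le h'<h$. Suppose $\ell_0<k+h'$, and take $\ell=k+h'$.

The events $A_i\cap D$ are almost surely disjoint, so (A.4) holds with $\tilde f_i=f_i\mathbf 1_D$. Its left side is at least $(1-\alpha)\sum_iw_iP_i(D)$. The term $i=0$ on its right side is $\tau-\alpha\tau=(1-\alpha)P_0(D)$. For $i\ne0$ we have $P_i(D)\ge1-\Phi(c-\ell)$. It follows that

$$\Phi(k)-\Phi(-h')\ge(1-\alpha)\{1-\Phi(c-\ell)\},$$

that is, $\Phi(-h')\le a+(1-\alpha)\Phi(c-\ell)$. Since $-h'\le-c$, (F1) gives

$$\Phi(c-\ell)=\Phi\{-h'-(k-c)\}\le\Phi(-h')\,\frac{\Phi(-k)}{\Phi(-c)}=\alpha\Phi(-h').$$

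Hence $(1-\alpha)\Phi(-h')<a$, contradicting the definition of $h'$. ∎

### A.5. Proof of Corollary 1

By Theorem 1, $\Delta^*\ge1-\alpha-CR_1$. By symmetry assume $\mu\ge0$.

*(a)* The function $\mu+zr$ increases with $\mu$. For $\mu\le\mu_1$, the event $|T|\le zr$ therefore implies $|Z|\le L$. Thus $CR_1=0$.

*(b)* Here $r\le1/2$. If $Z<-L$, then $T<-z$ and the asymptotic interval misses. Since $L-\mu\ge0$,

$$P(T>z/2\mid Z>L)=\min\Big\{1,\frac{\Phi(-z/2)}{\Phi(\mu-L)}\Big\}\ge2\Phi(-z/2).$$

So $1-CR_1\ge2\Phi(-z/2)$.

*(c)* Put $u=\mu/L\ge1$, so that $r=u^2/(1+u^2)$. Since $L\ge z$,

$$1-CR_1\ge P(|T|>zr,\ Z>L)\ge\Phi(-zr)+\big[\Phi(-zr)-\Phi\{-z(u-1)\}\big]_+. \tag{A.5}$$

We show that the right side exceeds $\alpha$. At $\alpha=0.1$ we have $\Phi(-0.76z)>0.105$. By (F2), it follows that $\Phi(-0.76z)>2\Phi(-z)=\alpha$ for all $\alpha\le0.1$.

If $u\le1.76$, then $r<0.76$, and the first term in (A.5) suffices.

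For $u\ge1.76$, it suffices to show that

$$Q(u)=\frac{\Phi(-zr)-\Phi(-z)}{\Phi\{-z(u-1)\}}>\frac12 .$$

At $u=1.76$ we have $Q>1-\Phi(-z)/\Phi(-0.76z)>1/2$. We check that $Q$ increases from there. With $b=z(1-r)$,

$$\Phi(-zr)-\Phi(-z)\ge\phi(zr)\int_0^be^{-zt}\,dt\ge\phi(zr)\frac{b}{1+zb}.$$

Together with $H(x)>x$, this gives

$$(\log Q)'\ge z^2(u-1)-z^2r'-\frac{r'}{1-r}.$$

For $u\ge1.76$, we have $r'=2u/(1+u^2)^2\le1/4$ and $r'/(1-r)=2u/(1+u^2)\le1$. Since $z^2>2.7$, it follows that $(\log Q)'\ge0.51z^2-1>0$.

Finally, on $D$ the interval $CI_1$ contains $\hat\theta_j\pm zs$, which contains the two-step interval of [15]. This gives $\Delta^*\ge\Delta$. ∎

### A.6. Proof of Theorem 3

By symmetry assume $\theta_j\ge0$. Put

$$T=(\hat\theta_j-\theta_j)/\hat s,\qquad R^2=(\hat\theta_j-\theta_j)^2+m\hat s^2 .$$

Here $R$ is the norm of a spherical Gaussian vector in $\mathbb R^{m+1}$, and $T$ is a function of its direction. So $T\sim t_m$ is independent of $R$.

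As in the selective $t$-test of [7], we condition on $R$. Let $A=\{\theta_j\in C\}$. Since $\Gamma(A)$ is linear in the probability measure, it suffices to verify (i) or (ii) of Lemma 1 given $R$.

With $\xi=\theta_j/R$,

$$Z=\zeta_\xi(T),\qquad\zeta_\xi(t)=t+\xi\sqrt{m+t^2}.$$

Let $\xi_1=(c+h)/\sqrt{m+h^2}$, so that $\zeta_{\xi_1}(-h)=c$. The assumption $m\ge c(c+2h)$ says that $\xi_1\le1$. The function $\zeta_\xi$ is strictly increasing whenever $0\le\xi\le1$.

*Case 1: $\xi\ge\xi_1$.* If $-h<T\le k$, then $Z\ge\zeta_{\xi_1}(T)>c$, and $C$ covers $\theta_j$. This event has conditional probability $1-\alpha$, which gives (ii).

*Case 2: $\xi<\xi_1$.* Now $Z>c$ implies $T>-h$, and $Z<-c$ implies $T\le Z<h$. Thus $|T|\le k$ implies coverage in each of the three cases defining $C$. Hence $P(A^c\mid R)\le\alpha\tau$. To obtain (i), it remains to show $P(D\mid R)\ge\tau$.

Write $T=\sqrt m\tan\varphi$ and $c=\sqrt m\tan\eta$, with $\varphi\in(-\pi/2,\pi/2)$ and $\eta\in(0,\pi/2)$. Put $\omega=\arcsin(\xi\cos\eta)$. Since $Z=\sqrt m(\sin\varphi+\xi)/\cos\varphi$, the event $|Z|\le c$ is equivalent to

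$$\sin(\eta-\varphi)\ge\sin\omega\quad\text{and}\quad\sin(\eta+\varphi)\ge\sin(-\omega).$$

Both angles $\eta\pm\varphi$ lie in $(-\pi/2,\pi)$. These inequalities therefore imply $\eta-\varphi\ge\omega$ and $\eta+\varphi\ge-\omega$, that is, $|\varphi+\omega|\le\eta$.

The density of $\varphi$ is proportional to $\cos^{m-1}\varphi$ on $(-\pi/2,\pi/2)$, so it is symmetric and unimodal. Hence

$$P(D^c\mid R)\le P(|\varphi|\le\eta)=1-\tau .$$

This proves (i). ∎

### A.7. Proof of Theorem 4

Choose parameters and selection events along a subsequence on which the conditional coverage tends to the lower limit in the statement. Pass to a further subsequence on which $\theta_j/s_n\to\mu\in[-\infty,\infty]$.

Put $T_n=(\hat\theta_j-\theta_j)/\hat s$ and $M_n=\theta_j/\hat s$. Then $(T_n,M_n)\Rightarrow(T,\mu)$, with $T\sim N(0,1)$. As in (A.2), the coverage and recovery events are

$$A_n=\{-g(M_n)\le T_n\le g(-M_n)\},\qquad D_n=\{|T_n+M_n|>c\}.$$

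The function $g$ is continuous on the extended real line, and $T$ has a continuous distribution. Hence $P(D_n)$ and $\Gamma(A_n)$ converge to their values in the Gaussian model.

The first limit is at least $\tau$. The second is nonnegative by Theorem 1 if $\mu$ is finite, and equals zero if $\mu=\pm\infty$. By Lemma 1,

$$P(A_n\mid S_n)\ge1-\alpha+\frac{\min\{\Gamma(A_n),0\}}{P(D_n)}\longrightarrow1-\alpha .$$

This proves the theorem. ∎
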